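\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\HH}{\mathbb{H}}
\title{\bf Relationship between Adjoint Processes and the Value Function in Stochastic Recursive Control with Jumps: The Prices of Jump Intensity and of Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We ask how the value of a stochastic recursive control problem responds when its jump intensity $\nu$ is replaced by $(1+a)\nu$. If $\nu$ is infinite, the two laws of the noise may be mutually singular. We assume coefficients with bounded Lipschitz first derivatives, jumps dominated by a bounded function $\ell\in L^2(\nu)$, and a strict comparison condition on the generator. Every optimal control then yields an explicit supergradient of the value for the norm $\|a\ell\|_{L^2(\nu)}$, and the power of $\ell$ cannot be raised. Along exponential families of intensities the value is differentiable outside a countable set. The same analysis gives the jump term of the right time superjet, for which an earlier formula is shown to fail. If the data are also regular in time and the terminal function is $C^2$, the corrected Hamiltonian agrees a.e. with the solution of a linear backward equation, which provides a two-sided supergradient at every time. No convexity, nondegeneracy or smoothness of the value function is assumed.

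\vspace{2mm}
\noindent{\bf Keywords:}\quad Recursive optimal control with jumps, adjoint process, dynamic programming, L\'evy measure, singular perturbation of the intensity, superjet

\section{Introduction}

The adjoint processes of the {\it maximum principle} (MP) are marginal prices for the value function $V$ of the {\it dynamic programming principle} (DPP). For deterministic systems, the Hamiltonian and the adjoint vector form a supergradient of $V$ in time and state along an optimal trajectory, see Cannarsa and Frankowska \cite{CF}. For diffusions, nonsmooth relations of this kind are due to Zhou \cite{Zhou}, see also Yong and Zhou \cite{YZ}. Nie et al. \cite{NSW} obtained them for recursive costs, which are defined by a {\it backward stochastic differential equation} (BSDE), using the adjoint equations of Hu \cite{Hu}.

Shi and Wu \cite{SW} considered systems with Poisson jumps, and Wang and Shi \cite{WS} combined jumps with recursive costs. Theorem 4.2 of \cite{WS} bounds the right time derivative of $V$ by a function $\mathcal H$ whose jump part is
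\begin{equation}\label{old}
\int_\cE\Big\langle \tilde q_s(e)-\tfrac12\big(P_s+\tilde Q_s(e)\big)\bar f(s,e),\bar f(s,e)\Big\rangle\nu(de).
\end{equation}
Here $\bar f$ is the jump of the optimal state and $\tilde q,P,\tilde Q$ are adjoint processes. The term with $\tilde Q$ is put forward there as a correction to \cite{SW}. Formula \eqref{old} assigns a price to each unit of intensity at the mark $e$. This suggests the question of the present paper: {\it what is the marginal price of jump intensity, that is, the derivative of $V$ with respect to $\nu$?}

For finite $\nu$, Girsanov's theorem turns a bounded change of intensity into a change of coefficients. For infinite $\nu$, the Poisson laws with intensities $\nu$ and $(1+\varepsilon)\nu$ are mutually singular. A control, which is an almost surely defined functional of the noise, then has no meaning in the perturbed model. Derivative formulas for a fixed Poisson functional, under square integrability conditions that exclude this case, were proved by Last \cite{Last}. For integro-differential Bellman equations there are the continuous dependence estimates of Jakobsen and Karlsen \cite{JK} and the sensitivity estimates of Kolokoltsov and Yang \cite{KY}. Kern et al. \cite{KSZ} differentiated the value of a discrete-time decision model with respect to its transition law. Jing \cite{Jing} extended the time change method of Buckdahn et al. \cite{BCQ} to jumps in order to prove semiconcavity of $V$. We know of no first-order formula for a nonsmooth value function under singular changes of $\nu$.

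Our results, under assumptions (H1) and (H2) of Section 2, are the following.

(1) The price is built from $k=\tilde Z-\langle p,\bar f\rangle$, where $\tilde Z$ is the jump of the recursive utility and $p$ is the first-order adjoint process. For a general control, $k$ is only square integrable in the mark. Optimality makes it integrable (Lemma \ref{l:jump}).

(2) Every optimal control gives a supergradient of $\nu\mapsto V$ in a weighted norm which admits singular perturbations (Theorem \ref{t:int}). The power of the weight is optimal (Example 5.2). Along an exponential family of intensities, the formula is the exact derivative outside a countable set of parameters (Theorem \ref{t:fam}). This covers the index of a truncated stable measure.

(3) The inclusion based on \eqref{old} is false, with or without $\tilde Q$ (Example 5.1). We prove it with
$$\HH_s=\langle p_s,\bar b(s)\rangle+\tfrac12\langle q_s,\bar\sigma(s)\rangle+\bar g(s)+\int_\cE k_s(e)\nu(de)$$
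in place of $\mathcal H$, for coefficients that are only measurable in time (Theorem \ref{t:right}). The reason for the failure is that higher moments of a Poisson increment over a time $\delta$ have order $\delta$. In the context of the MP this was pointed out by Song et al. \cite{STW}, and Ma et al. \cite{MMT} recently showed that Taylor expansions in the jump size do not give the maximum condition. Our counterexample is in their spirit.

(4) Under the additional regularity (H3), $\HH$ agrees a.e. with the solution $\rho$ of a linear BSDE with an explicit terminal value. The pair $(\rho_s,-p_s)$ is a two-sided supergradient of $V$ at every time along the optimal trajectory (Theorem \ref{t:time}).

Section 2 formulates the problem. Sections 3 and 4 deal with the intensity and with time, respectively. Examples are collected in Section 5, and Section 6 concludes.

{\it Notations.}\quad We write $\|\cdot\|$ for the $L^2$ norm with respect to the intensity measure, and $\E_s$ for conditional expectation given $\mathcal F_s$. The constant $C$ may change from line to line. It never depends on the control, and it depends on $\nu$ only through an upper bound for $\int\ell^2d\nu$.

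\section{Problem statement, adjoint equation and DPP}

Fix $T>0$, a nonempty Borel set $\U\subset\R^d$, a Polish space $\cE$, a bounded Borel function $\ell:\cE\to(0,\infty)$ and a Borel function $w$ with $|w|\le\ell$. Let $\mathcal M$ be the set of Borel measures $\nu$ on $\cE$ with $\int\ell^2d\nu<\infty$. For $\cE=\R\setminus\{0\}$ and $\ell(e)=1\wedge|e|$, these are all L\'evy measures.

Let $\nu\in\mathcal M$. An element of $\mathcal U^w[t,T]$ consists of a complete probability space, a one-dimensional Brownian motion $W$ started at time $t$, an independent Poisson random measure $N$ on $\cE\times(t,T]$ with intensity $\nu(de)ds$, and a $\U$-valued process $u$ which is predictable for the augmented filtration $(\mathcal F_s)$ of $(W,N)$. Such a control is a predictable functional of $(W,N)$, so it can be moved to any other space carrying this noise. With $\tilde N=N-\nu(de)ds$, consider
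\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_s&=b(s,X_s,u_s)ds+\sigma(s,X_s,u_s)dW_s+\int_\cE f(s,X_{s-},u_s,e)\tilde N(de,ds),\\
-dY_s&=g(s,\Theta_s,u_s)ds-Z_sdW_s-\int_\cE\tilde Z_s(e)\tilde N(de,ds),\\
X_t&=x\in\R^n,\qquad Y_T=\phi(X_T),
\end{aligned}\right.
\end{equation}
where $Y$ is scalar, $\Theta=(X,Y,Z,\zeta)$ and $\zeta_s=\int\tilde Z_s w\,d\nu$.

\medskip\noindent{\bf Problem (P$_\nu$).}\quad Minimize $J^\nu(t,x;u):=-Y_t$ over $\mathcal U^w[t,T]$. The infimum is denoted by $V^\nu(t,x)$, or simply $V(t,x)$.

\medskip
The coefficients are Borel and continuous in $u$. The following conditions, with constants $L$ and $c>0$, are in force throughout.

\medskip\noindent{\bf (H1)}\quad Each of $\varphi=b,\ \sigma,\ f(\cdot,e)/\ell(e)$ is differentiable in $x$, satisfies $|\varphi(s,0,u)|+|\varphi_x|\le L$, and $\varphi_x$ is $L$-Lipschitz in $x$.

\medskip\noindent{\bf (H2)}\quad The gradient $Dg$ in $(x,y,z,\zeta)$ and the gradient $\phi_x$ exist, are bounded by $L$, and are $L$-Lipschitz in these variables. Moreover $|g(s,0,u)|+|\phi(0)|\le L$ and $1+g_\zeta\,w(e)\ge c$.

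\begin{Remark}
The dependence on $\tilde Z$ is that of \cite{BBP,LP}. The adjoint and HJB equations of \cite{WS} correspond to $w\equiv1$, which is allowed here when $\nu$ is finite. Compared with \cite{WS}, we require bounds that are uniform in $u$, domination by $\ell$, and the comparison condition $1+g_\zeta w\ge c$. We do not require second derivatives or continuity in time.
\end{Remark}

System \eqref{sys} has a unique square integrable solution \cite{TL,BBP}. We call $\Q$ a {\it tilt} of $\PP$ if its density is the stochastic exponential of $\int\beta\,dW+\iint\gamma\,d\tilde N$, where $\beta,\gamma$ are predictable, $|\beta|+\|\gamma\|\le K$ and $K^{-1}\le1+\gamma\le K$ for a constant $K$. Then $\Q\sim\PP$. Under $\Q$, the process $W-\int\beta\,dr$ is a Brownian motion and $N$ has compensator $(1+\gamma)\nu(de)dr$ \cite[Chapter III]{JS}. We record the standard a priori estimates in this form.

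\begin{mylem}\label{l:est}
Let $\Q$ be a tilt. The constants below may depend on $K$.

(i) If $dX=b_rdr+\sigma_rdW+\int f_r(e)\tilde N(de,dr)$ with $|b_r|+|\sigma_r|+|f_r(e)|/\ell(e)\le K(1+|X_{r-}|)$, then for $j\ge2$ and $r\ge s$,
$$\E^\Q_s\sup_{[s,T]}|X|^j\le C_j(1+|X_s|^j),\qquad \E^\Q_s|X_r-X_s|^2\le C(1+|X_s|^2)(r-s).$$

(ii) Let $-dY=F_rdr-Z_rdW-\int\tilde Z_r(e)\tilde N(de,dr)$, where $Y$ may be vector valued, $\E^\Q\sup|Y|^2<\infty$ and $|F|\le F^0+K(|Y|+|Z|+\|\tilde Z\|)$ with $F^0\ge0$. Then
$$\E_s^\Q\Big[\sup_{[s,T]}|Y|^2+\int_s^T(|Z_r|^2+\|\tilde Z_r\|^2)dr\Big]\le C\,\E^\Q_s\Big[|Y_T|^2+\Big(\int_s^TF^0_rdr\Big)^2\Big].$$
\end{mylem}

\begin{proof}
Passing to $\Q$ changes the drifts by at most $K(|\sigma|+\|f\|)$ and $K(|Z|+\|\tilde Z\|)$, and the new compensator is comparable to $\nu$. So the usual proofs apply after localization. For (i) one uses the moment inequalities for stochastic integrals, $\int\ell^jd\nu<\infty$ and Gronwall's lemma. For (ii) one applies It\^o's formula to $\exp(Cr)|Y_r|^2$, and then the Burkholder--Davis--Gundy and Young inequalities.
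\end{proof}

In particular $|Y_s|\le C(1+|X_s|)$ in \eqref{sys}. For Lipschitz $\psi$, let $Y^{s,\xi;u}[r,\psi]$ be the backward component of \eqref{sys} on $[s,r]$, with $X_s=\xi$ and $Y_r=\psi(X_r)$. Put $S_{s,r}\psi(x):=\sup_uY_s^{s,x;u}[r,\psi]$, so that $V(s,\cdot)=-S_{s,T}\phi$. Parts (i) and (ii) below are a version of the DPP of Li and Peng \cite{LP}. Part (iii) says that the controller gains nothing from observing additional noise.

\begin{mylem}\label{l:dpp}
(i) The function $S_{s,r}\psi$ is Lipschitz, and $S_{s,r}S_{r,r'}=S_{s,r'}$. If $t\le s$, $u\in\mathcal U^w[t,T]$ and $\xi\in L^2(\mathcal F_s)$, then $Y_s^{s,\xi;u}[r,\psi]\le S_{s,r}\psi(\xi)$ a.s.

(ii) We have $|V(s,x)-V(r,x')|\le C|x-x'|+C(1+|x|)|s-r|^{1/2}$. For an optimal control, a.s., $Y_s=-V(s,X_s)$ for all $s\in[t,T]$.

(iii) Let $\nu_0,\nu_+,\nu_-\in\mathcal M$. Consider \eqref{sys} on the mark space $\cE^*=\cE\times\{0,+,-\}$, with intensity $\nu_i$ on $\cE\times\{i\}$, weight $w(e)$ and jump coefficient $f\one_{\{i\ne-\}}$. Every control of this system satisfies $V^{\nu_0+\nu_+}(t,x)\le-Y_t$.
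\end{mylem}

\begin{proof}
Let $Y^1,Y^2$ correspond to the same state and control and to two terminal values at time $r$. Linearizing $g$ as in \cite{Royer} and using (H2), we find a tilt $\Q$ and a random variable $\Gamma$ with $C^{-1}\le\Gamma\le C$ such that
\begin{equation}\label{comp}
Y^1_s-Y^2_s=\E_s^\Q\big[\Gamma\,(Y^1_r-Y^2_r)\big].
\end{equation}

(i) The map $x\mapsto Y_s^{s,x;u}[r,\psi]$ is Lipschitz uniformly in $u$. Given $\mathcal F_s$, the control is a predictable functional of the noise after $s$, which gives the inequality. Together with \eqref{comp} it yields $S_{s,r'}\le S_{s,r}S_{r,r'}$. Conversely, partition $\R^n$ into countably many Borel sets of diameter at most $\varepsilon$, and choose an $\varepsilon$-optimal control on $[r,r']$ for one point of each. Continue any control on $[s,r]$ with the one selected by $X_r$. Then $Y_r\ge S_{r,r'}\psi(X_r)-C\varepsilon$, and \eqref{comp} gives the reverse inequality.

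(ii) For continuity in time, take $\psi=-V(r,\cdot)$ and apply Lemma \ref{l:est} to $Y^{s,x;u}[r,\psi]-\psi(x)$. Next, $Y_s\le-V(s,X_s)$ by (i). If this were strict with positive probability, \eqref{comp} and (i) would give $Y_t<-V(t,x)$. So equality holds for an optimal control, and right continuity extends it to all $s$ simultaneously.

(iii) Put $v=-V^{\nu_0+\nu_+}$. For a constant control and a deterministic initial state, the solution driven by $(W,N_0+N_+)$ also solves the enlarged system, with jump integrand $\tilde Z\one_{\{i\ne-\}}$. Let $u=\sum_ju_j\one_{(t_j,t_{j+1}]}$ be a step control, each $u_j$ being $\mathcal F_{t_j}$-measurable with finitely many values. If $Y_{t_{j+1}}\le v(t_{j+1},X_{t_{j+1}})$, then \eqref{comp}, conditioning on $\mathcal F_{t_j}$, and (i) for $\nu_0+\nu_+$ give $Y_{t_j}\le v(t_j,X_{t_j})$. By backward induction $Y_t\le v(t,x)$. Step controls are dense for convergence in $ds\otimes\PP$-measure \cite[Section 3.2]{Kry}. Finally, $u\mapsto Y_t$ is continuous for this convergence, by the $L^2$ stability of \eqref{sys} and dominated convergence.
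\end{proof}

Now fix $(t,x)\in[0,T)\times\R^n$ and a control $u$, not necessarily optimal. A bar means that a coefficient is evaluated along $u$ and the solution of \eqref{sys}, for example $\bar f(s,e)=f(s,X_{s-},u_s,e)$. Put $\gamma_s(e)=\bar g_\zeta(s)w(e)$. The first-order adjoint equation of \cite{WS} reads
\begin{equation}\label{adj}
\left\{\begin{aligned}
-dp_s&=\Big\{\bar g_x+\bar g_yp_s+\bar g_zq_s+\bar b_x^\top p_s+\bar\sigma_x^\top q^\circ_s+\int_\cE\big(\gamma_s\tilde q_s+\bar f_x^\top\tilde q_s^\circ\big)d\nu\Big\}ds\\
&\quad-q_sdW_s-\int_\cE\tilde q_s(e)\tilde N(de,ds),\qquad p_T=\phi_x(X_T),
\end{aligned}\right.
\end{equation}
where $q^\circ=q+\bar g_zp$ and $\tilde q^\circ=\tilde q+\gamma(p+\tilde q)$. We also use the forward adjoint process
$$dh_s=h_{s-}\Big(\bar g_y(s)ds+\bar g_z(s)dW_s+\int_\cE\gamma_s(e)\tilde N(de,ds)\Big),\qquad h_t=1.$$
From now on $\Q$ is the tilt given by $(\bar g_z,\gamma)$, and $\Gamma_{s,r}=\exp\int_s^r\bar g_y$. Thus $h_r=\Gamma_{t,r}\,d\Q/d\PP|_{\mathcal F_r}$. Lemma \ref{l:est}(ii), first under $\PP$ and then under $\Q$, gives
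\begin{equation}\label{bmo}
|p_s|\le C,\qquad \E_s^\Q\int_s^T(|q_r|^2+\|\tilde q_r\|^2)dr\le C .
\end{equation}
By right continuity, these bounds also hold at stopping times. Our main objects are
\begin{equation}\label{price}
k_s(e):=\tilde Z_s(e)-\langle p_{s-},\bar f(s,e)\rangle,\qquad
\Pi(e):=\E\int_t^Th_s\big[k_s(e)+\gamma_s(e)\tilde Z_s(e)\big]ds .
\end{equation}
The second term in $\Pi$ reflects the occurrence of $\nu$ in $\zeta$. By the Cauchy--Schwarz inequality, $\|\Pi\|\le C(1+|x|)$ for every control.

\section{Relationship between adjoint processes and the value function: Jump intensity}

\subsection{Some preliminary results}

For $m=(m^b,m^\sigma,m^f,m^g)\in\R^n\times\R^n\times L^2(\nu;\R^n)\times\R$, with Hilbert norm $|m|$, define
$$\cK_r[m]:=\langle p_r,m^b\rangle+\langle q_r^\circ,m^\sigma\rangle+\int_\cE\langle\tilde q_r^\circ,m^f\rangle d\nu+m^g .$$
The remainder in the next lemma involves only second moments. This matters because the fourth moment of a rare jump is of the same order as its second moment.

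\begin{mylem}\label{l:dual}
Let $u$ be any control, $s\in[t,T]$ and $z\in\R^n$. Let $(X',Y',Z',\tilde Z')$ satisfy \eqref{sys} on $[s,T]$ with the same control and with $X'_s=z$, after a predictable process $m$ is added to $(b,\sigma,f,g)$ and a random variable $\xi$ is added to the terminal value. Assume that $\E^\Q[\sup|Y'|^2+\xi^2+\int_s^T|m_r|^2dr]<\infty$. Write $\hat X=X'-X$, and so on, and set
$$D:=|z-X_s|^2+\E_s^\Q\Big[\xi^2+\int_s^T|m_r|^2dr\Big].$$
Then
\begin{gather}
\E^\Q_s\Big[\sup_{[s,T]}|\hat X|^2+\int_s^T\big(|\hat\Theta_r|^2+\|\tilde Z'_r-\tilde Z_r\|^2\big)dr\Big]\le CD,\label{stab}\\
\Big|\hat Y_s-\langle p_s,z-X_s\rangle-\E_s^\Q\Big[\Gamma_{s,T}\,\xi+\int_s^T\Gamma_{s,r}\cK_r[m_r]dr\Big]\Big|\le CD.\label{dual}
\end{gather}
\end{mylem}

\begin{proof}
Doob's inequality and Gronwall's lemma under $\Q$ bound $\hat X$. Lemma \ref{l:est}(ii) then gives the rest of \eqref{stab}.

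Let $\varepsilon_r=(\varepsilon^b,\varepsilon^\sigma,\varepsilon^f,\varepsilon^g)$ be the first-order Taylor remainders of the coefficients. For instance, $\varepsilon^b=b(r,X',u)-\bar b-\bar b_x\hat X$ and $\varepsilon^g=g(r,\Theta',u)-\bar g-\langle D\bar g,\hat\Theta\rangle$. By (H1) and (H2),
$$|\varepsilon^b|+|\varepsilon^\sigma|+\|\varepsilon^f\|\le C|\hat X|^2,\qquad|\varepsilon^g|\le C|\hat\Theta|^2 .$$
The coefficients of $\hat X$ are $\hat b=\bar b_x\hat X+\varepsilon^b+m^b$ and the analogous $\hat\sigma,\hat f$. Under $\Q$, the drifts of $\hat X$, $\hat Y$ and $p$ are, respectively,
\begin{gather*}
\hat b+\bar g_z\hat\sigma+\int\gamma\hat f\,d\nu,\qquad-\langle\bar g_x,\hat X\rangle-\bar g_y\hat Y-\varepsilon^g-m^g,\\
-\bar g_x-\bar g_yp-\bar b_x^\top p-\bar\sigma_x^\top q^\circ-\int\bar f_x^\top\tilde q^\circ d\nu .
\end{gather*}
The predictable covariation of $p$ and $\hat X$ has density $\langle q,\hat\sigma\rangle+\int\langle\tilde q,\hat f\rangle(1+\gamma)d\nu$. Hence $R:=\hat Y-\langle p,\hat X\rangle$ has $\Q$-drift $-\bar g_yR-\cK[m+\varepsilon]$, and $|R_T-\xi|\le C|\hat X_T|^2$.

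Put $n_r=1+|q_r|^2+\|\tilde q_r\|^2$, so that $|\cK[\varepsilon]|\le C(n|\hat X|^2+|\hat\Theta|^2)$. With $\tau_y=\inf\{r\in[s,T]:|\hat X_r|^2>y\}$, estimate \eqref{bmo} gives
$$\E_s^\Q\int_s^Tn_r|\hat X_r|^2dr\le\int_0^\infty\E_s^\Q\Big[\one_{\{\tau_y\le T\}}\int_{\tau_y}^Tn_rdr\Big]dy\le C\,\E_s^\Q\sup_{[s,T]}|\hat X|^2 .$$
Therefore $\E_s^\Q\int_s^T|\cK[\varepsilon]|dr\le CD$. The local martingale part of $\Gamma_{s,\cdot}R$ is a $\Q$-martingale, because $\sup|R|$ and the drift are $\Q$-integrable. Taking conditional expectations proves \eqref{dual}.
\end{proof}

Inequality \eqref{space} below is a global first-order form of Theorem 4.1 of \cite{WS}. We apply it on both sides of a jump.

\begin{mylem}\label{l:jump}
Let $u$ be optimal. Almost surely, for all $s\in[t,T]$ and $z\in\R^n$,
\begin{equation}\label{space}
V(s,z)\le-Y_s-\langle p_s,z-X_s\rangle+C|z-X_s|^2 .
\end{equation}
Moreover, $\PP\otimes ds\otimes\nu$-a.e., $\tilde Z_s=V(s,X_{s-})-V(s,X_{s-}+\bar f)$ and
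\begin{equation}\label{sand}
-C|\bar f|^2\le k\le\langle\tilde q,\bar f\rangle+C|\bar f|^2 .
\end{equation}
Consequently $\E\int_t^T\!\int|k|\,d\nu\,ds<\infty$ and $\Pi/\ell\in L^2(\nu)$.
\end{mylem}

\begin{proof}
For fixed $(s,z)$, use Lemma \ref{l:dual} with $m=0$, $\xi=0$, and the inequality $V(s,z)\le-Y'_s$. Continuity of $V$ and right continuity of the processes give \eqref{space} for all $(s,z)$. It then also holds with $(X,Y,p)_{s-}$ in place of $(X,Y,p)_s$.

At an atom $(e,s)$ of $N$, the processes $X,Y,p$ jump by $\bar f,\tilde Z,\tilde q$, and Lemma \ref{l:dpp}(ii) gives the formula for $\tilde Z$. Taking $z=X_{s-}$ in \eqref{space} gives the upper bound in \eqref{sand}. Taking $z=X_s$ in the version with left limits gives the lower bound. The set where one of these relations fails is predictable and is not charged by $N$, so it is null for the compensator.

Since $V$ is Lipschitz in $x$, we obtain $|k|+|\gamma\tilde Z|\le C(1+|X_{s-}|^2)\,\ell\,(\ell+|\tilde q|)$. The processes $h$ and $X$ have all moments, so the last two claims follow from the Cauchy--Schwarz inequality.
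\end{proof}

The next lemma transfers a control to a model whose law may be singular. On a set $A$ of marks we change the measure. On its complement, the controller ignores surplus jumps and simulates missing ones. For any control, define
$$\vartheta(B):=\int_B\Big(\ell(e)^2+\E\int_t^Th_s|\tilde q_s(e)|^2ds\Big)\nu(de).$$
By \eqref{bmo}, $\vartheta(\cE)\le C$. In the rest of this section, $C$ may depend on $x$.

\begin{mylem}\label{l:transfer}
Let $a:\cE\to[-1,\infty)$ be Borel with $\|a\ell\|\le1$. Let $A$ be a Borel set such that $|a|\le1/2$ on $A$ and $\|a\one_A\|\le1$, and put $B=\cE\setminus A$. Then $(1+a)\nu\in\mathcal M$, and every control $u$ of Problem (P$_\nu$) satisfies
\begin{equation}\label{transfer}
V^{(1+a)\nu}(t,x)\le J^\nu(t,x;u)-\int_Aa\,\Pi\,d\nu+C\Big(\|a\one_A\|^2+\vartheta(B)^{1/2}\|a\ell\one_B\|\Big).
\end{equation}
\end{mylem}

\begin{proof}
We have $\int|a|\ell^2d\nu\le\|\ell\|$. Thus all measures below belong to $\mathcal M$, with a uniform bound.

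Step 1. A common space. Let $W,N_0,N_+,N_-$ be independent under $\PP$, where the Poisson measures have intensities
$$\nu_0=(1-a^-\one_B)\nu,\qquad\nu_+=a^+\one_B\,\nu,\qquad\nu_-=a^-\one_B\,\nu .$$
They form one Poisson measure on $\cE^*$, whose intensity we call $\nu^*$. Since $N:=N_0+N_-$ has intensity $\nu$, we realize $u$ as a functional of $(W,N)$. The original system is then a system \eqref{sys} on $\cE^*$ with jump coefficient $f\one_{\{i\ne+\}}$. Its solution and its adjoint processes are the original ones, with $\tilde Z$ and $\tilde q$ extended by zero on $\cE\times\{+\}$. We shall apply Lemma \ref{l:dual} to this system.

The density of its tilt $\Q$ is the original density multiplied by the stochastic exponential of $\iint\gamma\,d\tilde N_+$. That factor has conditional mean one given $(W,N)$. Hence
\begin{equation}\label{marg}
\E^\Q[\Gamma_{t,r}F]=\E[h_rF]
\end{equation}
for every nonnegative or $\Q$-integrable functional $F$ of $(W,N)$ up to time $r$, where $h$ is the original process.

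Step 2. The perturbed system. Let $\PP'$ be the tilt of $\PP$ given by $(0,a\one_{A\times\{0\}})$. Under $\PP'$ the four noises are still independent, and only the intensity of $N_0$ has changed, to $\nu_0'=\nu_0+a\one_A\nu$. Note that $\nu'_0+\nu_+=(1+a)\nu$. Under $\PP'$, solve the system of Lemma \ref{l:dpp}(iii) from $(t,x)$ with the control $u$, and call the solution $(X',Y',Z',\tilde Z')$. Then
\begin{equation}\label{sub}
V^{(1+a)\nu}(t,x)\le-Y'_t,\qquad|Y'_r|\le C(1+|X'_r|).
\end{equation}
Now rewrite these equations with the $\PP$-compensator $\nu^*$. Put $f'=f(r,X'_{r-},u_r,e)$ and $\zeta'=\int\tilde Z'w\,d\nu^*$, and identify $A$ with $A\times\{0\}$. We obtain the form required in Lemma \ref{l:dual}, with $(s,z)=(t,x)$, $\xi=0$, $m^\sigma=0$ and
\begin{gather*}
m^b=-\int_Aaf'd\nu,\qquad m^f=f'\,(\one_{\{i=+\}}-\one_{\{i=-\}}),\\
m^g=\int_Aa\tilde Z'd\nu+g\Big(r,X',Y',Z',\zeta'+\int_Aaw\tilde Z'd\nu,u\Big)-g(r,\Theta',u).
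\end{gather*}
In particular $|m^g|\le C\|a\one_A\|\,\|\tilde Z'\|$. Lemma \ref{l:est} and \eqref{sub} give
$$\E^\Q\Big[\sup|X'|^2+\sup|Y'|^2+\int_t^T\|\tilde Z'_r\|^2dr\Big]\le C.$$
So Lemma \ref{l:dual} applies, and
$$D\le C\Big(\|a\one_A\|^2+\int_B|a|\ell^2d\nu\Big)\le CD_0,\qquad D_0:=\|a\one_A\|^2+\vartheta(B)^{1/2}\|a\ell\one_B\|.$$

Step 3. The first-order term. Since $g_\zeta$ is Lipschitz,
$$\Big|m^g-\int_Aa(1+\gamma)\tilde Z'd\nu\Big|\le C\|a\one_A\|\,\|\tilde Z'\|\big(|\hat\Theta|+\|a\one_A\|\,\|\tilde Z'\|\big).$$
Replacing $\tilde Z'$ by $\tilde Z$ and $f'$ by $\bar f$, we deduce that for a.e. $r$,
$$\Big|\langle p,m^b\rangle+m^g-\int_Aa(k+\gamma\tilde Z)d\nu\Big|\le C\Big(\|a\one_A\|^2(1+\|\tilde Z'\|^2)+|\hat\Theta|^2+\|\tilde Z'-\tilde Z\|^2\Big).$$
Since $|\gamma|\le L\ell$ and $p$ is bounded, the remaining term of $\cK[m]$ satisfies
$$\Big|\int_{\cE^*}\langle\tilde q^\circ,m^f\rangle d\nu^*\Big|\le C(1+|X'|)\,\|a\ell\one_B\|\,\Big(\int_B(|\tilde q|^2+\ell^2)d\nu\Big)^{1/2}.$$
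By \eqref{stab}, \eqref{marg} and the Cauchy--Schwarz inequality, the last two right-hand sides have $\Q\otimes dr$-integral at most $CD_0$. Thus \eqref{dual} and \eqref{marg} give $|Y'_t-Y_t-\int_Aa\Pi\,d\nu|\le CD_0$. Combining this with \eqref{sub} proves \eqref{transfer}.
\end{proof}

\subsection{Main results}

\begin{mythm}\label{t:int}
Let (H1), (H2) hold, $\nu\in\mathcal M$ and $(t,x)\in[0,T)\times\R^n$. Let $u$ be optimal for Problem (P$_\nu$), and define $\Pi$ by \eqref{price}. Then $\Pi/\ell\in L^2(\nu)$, and
\begin{equation}\label{main}
V^{(1+a)\nu}(t,x)\le V^\nu(t,x)-\int_\cE a(e)\Pi(e)\nu(de)+o\big(\|a\ell\|\big)\qquad\text{as }\|a\ell\|\to0,
\end{equation}
uniformly over Borel functions $a\ge-1$.
\end{mythm}

\begin{proof}
The first claim is in Lemma \ref{l:jump}. Let $\varepsilon=\|a\ell\|\in(0,1]$ and take $A=\{\ell>\varepsilon^{1/4},\ |a|\le1/2\}$. Then $\|a\one_A\|^2\le\varepsilon^{3/2}$. By Chebyshev's inequality, $B=\cE\setminus A$ is the union of $\{\ell\le\varepsilon^{1/4}\}$ and a set of $\nu$-measure at most $4\varepsilon^{3/2}$. Hence every finite measure which is absolutely continuous with respect to $\nu$ gives $B$ a mass that tends to zero with $\varepsilon$, uniformly in $a$. This applies to $\vartheta$ and to $(\Pi/\ell)^2\nu$. By \eqref{transfer}, the remainder in \eqref{main} is at most
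$$C\varepsilon^{3/2}+C\varepsilon\,\vartheta(B)^{1/2}+\varepsilon\,\|\one_B\Pi/\ell\|=o(\varepsilon).$$
\end{proof}

Constant functions $a$ are allowed in \eqref{main}, whatever the mass of $\nu$. Along exponential families the inequality identifies the derivative.

\begin{mythm}\label{t:fam}
Let (H1), (H2) hold and $(t,x)\in[0,T)\times\R^n$. Let $\lambda$ be a Borel measure and $\kappa$ a real Borel function on $\cE$ such that $\nu_\alpha:=\exp(\alpha\kappa)\lambda\in\mathcal M$ for all $\alpha$ in an open interval $I$. Then $F(\alpha):=V^{\nu_\alpha}(t,x)$ is locally Lipschitz, has one-sided derivatives $F'_\pm$ everywhere on $I$, and is differentiable outside a countable set. For every $\alpha\in I$ and every optimal control of Problem (P$_{\nu_\alpha}$),
\begin{equation}\label{deriv}
F'_+(\alpha)\le-\int_\cE\kappa\,\Pi\,d\nu_\alpha\le F'_-(\alpha).
\end{equation}
\end{mythm}

\begin{proof}
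Let $I_0=[\alpha_0,\alpha_1]\subset I$ and $\mu=\nu_{\alpha_0}+\nu_{\alpha_1}$, so that $\nu_\alpha\le\mu$ for $\alpha\in I_0$. Choose $\varepsilon_0>0$ with $\alpha_0-3\varepsilon_0,\alpha_1+3\varepsilon_0\in I$, and put $\kappa_0=|\kappa|\exp(\varepsilon_0|\kappa|)$. Then $\kappa_0\ell\in L^2(\mu)$, and $a_\varepsilon:=\exp(\varepsilon\kappa)-1$ satisfies $|a_\varepsilon|\le|\varepsilon|\kappa_0$ for $|\varepsilon|\le\varepsilon_0$.

The set $A_j=\{\ell>1/j,\ |\kappa|\le j\}$ has finite $\mu$-measure. Apply Lemma \ref{l:transfer} to $\nu_\alpha$, $a_\varepsilon$ and $A_j$ along a minimizing sequence of controls. The numbers $-\int_{A_j}\kappa\Pi\,d\nu_\alpha$ are bounded by a constant $C_j$, so they have a limit point $c_j(\alpha)$. We obtain $\varepsilon_j>0$ such that, for $\alpha\in I_0$ and $|\varepsilon|\le\varepsilon_j$,
\begin{equation}\label{semi}
F(\alpha+\varepsilon)\le F(\alpha)+c_j(\alpha)\varepsilon+C_j\varepsilon^2+\eta_j|\varepsilon|,\qquad\eta_j:=C\|\kappa_0\ell\one_{\cE\setminus A_j}\|_{L^2(\mu)}\to0 .
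\end{equation}
In particular $F$ is Lipschitz on $I_0$.

Let $\alpha$ be interior to $I_0$, $|\varepsilon|$ small and $0<\theta<1$. Use \eqref{semi} at $\alpha+\theta\varepsilon$ with the increments $-\theta\varepsilon$ and $(1-\theta)\varepsilon$, and add the results with weights $1-\theta$ and $\theta$. This gives
$$\frac{F(\alpha+\varepsilon)-F(\alpha)}{|\varepsilon|}\le\frac{F(\alpha+\theta\varepsilon)-F(\alpha)}{\theta|\varepsilon|}+C_j|\varepsilon|+2\eta_j .$$
Take the lower limit as $\theta\downarrow0$, then the upper limit as $\varepsilon\to0$ from one side, and finally let $j\to\infty$. Both one-sided derivatives therefore exist. For any real function, the set where they exist and differ is countable.

By dominated convergence, $\|(a_\varepsilon-\varepsilon\kappa)\ell\|_{L^2(\nu_\alpha)}=o(\varepsilon)$. So Theorem \ref{t:int} gives $F(\alpha+\varepsilon)\le F(\alpha)-\varepsilon\int\kappa\Pi\,d\nu_\alpha+o(\varepsilon)$, which is \eqref{deriv}.
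\end{proof}

\section{Relationship between adjoint processes and the value function: Time variable}

In this section $\nu$ is fixed and $u$ is optimal. By Lemma \ref{l:jump},
\begin{equation}\label{H}
\HH_s:=\langle p_s,\bar b(s)\rangle+\tfrac12\langle q_s,\bar\sigma(s)\rangle+\bar g(s)+\int_\cE k_s(e)\nu(de)
\end{equation}
is well defined for a.e. $(s,\omega)$. The right superjet $\mathcal D^{1,+}_{t+}V(s,y)$ is the set of numbers $\varrho$ such that $V(s+\delta,y)\le V(s,y)+\varrho\delta+o(\delta)$ as $\delta\downarrow0$. The right subjet $\mathcal D^{1,-}_{t+}V(s,y)$ is defined by the reverse inequality. We write $\mathcal D^{1,+}_{t,x}V$ for the Fr\'echet superdifferential relative to $[0,T]\times\R^n$.

\subsection{Some preliminary results}

We work on the canonical space and let $\PP^{s,\omega}$ be the regular conditional probability given $\mathcal F_s$. For each $s$ and a.e. $\omega$, the noise after $s$ keeps its law under $\PP^{s,\omega}$, our equations and almost sure statements hold on $[s,T]$, and the values of all processes at time $s$ are constants. We write $o_P(1)$ for a term tending to zero in $\PP^{s,\omega}$-probability as $\delta\downarrow0$, and $\Delta$ for increments over $[s,s+\delta]$. The variable $G_\delta:=\Delta W/\sqrt\delta$ is standard normal.

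Instead of taking expectations, we shall look at the event where $G_\delta$ is small. If $d_\delta$ and $K\ge0$ are deterministic, then
\begin{equation}\label{star}
d_\delta\le KG_\delta^2+o_P(1)\quad\Longrightarrow\quad\limsup_{\delta\downarrow0}d_\delta\le0 .
\end{equation}
Indeed, for each $\eta>0$ the event $\{|G_\delta|\le\eta,\ |o_P(1)|\le\eta\}$ has positive probability when $\delta$ is small.

\begin{mylem}\label{l:blow}
Put $R_\delta=\Delta Y-\langle p_s,\Delta X\rangle$. For a.e. $s\in[t,T)$ and a.e. $\omega$,
$$\frac{\Delta X}{\sqrt\delta}=\bar\sigma(s)G_\delta+o_P(1),\quad\frac{\Delta p}{\sqrt\delta}=q_sG_\delta+o_P(1),\quad\frac{R_\delta}\delta=-\HH_s+\tfrac12\langle q_s,\bar\sigma(s)\rangle G_\delta^2+o_P(1).$$
\end{mylem}

\begin{proof}
Step 1. Choice of $s$. Let $\Xi$ collect the $dr$, $dW$ and $\tilde N$ integrands of $X,Y,p$. Almost every path of $\Xi$ is square integrable with values in a separable Hilbert space. By Lemma \ref{l:jump}, $\iint|k|\,dN$ is a finite increasing pure jump function of time, so its derivative vanishes a.e. By the theorems of Lebesgue and Fubini, for a.e. $s$ we have almost surely
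\begin{equation}\label{leb}
\frac1\delta\int_s^{s+\delta}|\Xi_r-\Xi_s|^2dr\to0,\qquad\frac1\delta\int_s^{s+\delta}\!\!\int_\cE k_r(e)\tilde N(de,dr)\to-\int_\cE k_s\,d\nu .
\end{equation}
Fix such an $s$.

Step 2. Stochastic integrals. Let $\chi^\delta$ be predictable, with $\sup_{[s,s+\delta]}|\chi^\delta|$ bounded in probability as $\delta\downarrow0$. Let $\beta$ be one of $\bar\sigma,Z,q$, and let $\tilde\beta$ be one of $\bar f,\tilde Z,\tilde q$. We claim that, uniformly in $r\in[s,s+\delta]$,
\begin{equation}\label{small}
\int_s^r\chi^\delta(\beta-\beta_s)\,dW=\sqrt\delta\,o_P(1),\qquad\int_s^r\!\!\int_\cE\chi^\delta\tilde\beta\,d\tilde N=\sqrt\delta\,o_P(1).
\end{equation}
Lenglart's inequality states that a locally square integrable martingale $M$ starting from zero satisfies $\PP(\sup|M|\ge\eta)\le\eta'/\eta^2+\PP(\langle M\rangle_\infty\ge\eta')$ \cite[Lemma I.3.30]{JS}. With \eqref{leb}, it gives the first claim.

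For the second, let $\cE_j=\{\ell>1/j\}$, which has finite measure. With probability tending to one, no jump has its mark in $\cE_j$. The compensator of this part is $O(\delta)$ in probability. The remaining part has predictable bracket at most $\delta\sup|\chi^\delta|^2(2\|\tilde\beta_s\one_{\cE\setminus\cE_j}\|^2+o(1))$. Apply Lenglart's inequality, let $\delta\downarrow0$, and then let $j\to\infty$.

With $\chi^\delta=1$ we obtain, uniformly in $r\in[s,s+\delta]$,
\begin{equation}\label{first}
(X,Y,p)_r-(X,Y,p)_s=(\bar\sigma(s),Z_s,q_s)(W_r-W_s)+\sqrt\delta\,o_P(1).
\end{equation}
This contains the first two assertions.

Step 3. Identification of $Z$. Inequality \eqref{space} at time $s+\delta$, with $z=X_s$, gives
\begin{equation}\label{back}
V(s+\delta,X_s)-V(s,X_s)\le-R_\delta+\langle\Delta p,\Delta X\rangle+C|\Delta X|^2 .
\end{equation}
Divide by $\sqrt\delta$. The left side is then bounded below by a constant, by Lemma \ref{l:dpp}(ii). By \eqref{first}, the right side converges in law to a centered normal variable with variance $|Z_s-\langle p_s,\bar\sigma(s)\rangle|^2$. This variance must vanish. Hence $Z=\langle p,\bar\sigma\rangle$ holds $\PP\otimes dr$-a.e.

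Step 4. Expansion of $R_\delta$. By Step 3, with time integrals over $(s,s+\delta]$,
$$R_\delta=-\int(\bar g+\langle p_s,\bar b\rangle)dr+\iint k\,d\tilde N+\int\langle p_{r-}-p_s,\bar\sigma\rangle dW+\iint\langle p_{r-}-p_s,\bar f\rangle d\tilde N .$$
The first two terms are covered by \eqref{leb}. By \eqref{first}, we may use \eqref{small} with $\chi^\delta_r=(p_{r-}-p_s)/\sqrt\delta$. Thus the last term is $\delta\,o_P(1)$, and in the third term $\bar\sigma$ may be replaced by $\bar\sigma(s)$. By \eqref{first} and Lenglart's inequality, the third term equals, up to $\delta\,o_P(1)$,
$$\langle q_s,\bar\sigma(s)\rangle\int(W_r-W_s)dW_r=\tfrac\delta2\langle q_s,\bar\sigma(s)\rangle(G_\delta^2-1).$$
Adding the four terms gives the last assertion.
\end{proof}

For a two-sided statement we need more regularity.

\medskip\noindent{\bf (H3)}\quad $\phi\in C^2$. Each of $\varphi=b,\ \sigma,\ f(\cdot,e)/\ell(e),\ g$ has a time derivative $\dot\varphi$ which is bounded by $L$ and $L$-Lipschitz in $(s,x,y,z,\zeta)$.

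\medskip
We extend the coefficients to $[T,T+1]$ by their values at $T$. Section 2 remains valid on $[0,T+1]$. For $\psi\in C^2$ with bounded derivatives, put
\begin{align*}
\cG^u_r\psi(x):={}&\langle\psi_x,b\rangle+\tfrac12\langle\psi_{xx}\sigma,\sigma\rangle+\int_\cE\big[\psi(x+f)-\psi(x)-\langle\psi_x,f\rangle\big]d\nu\\
&+g\Big(r,x,\psi(x),\langle\psi_x,\sigma\rangle,\int_\cE[\psi(x+f)-\psi(x)]w\,d\nu,u\Big),
\end{align*}
where $b,\sigma,f$ are taken at $(r,x,u)$. Let
$$\Lambda(x):=\sup_{u\in\U}\cG_T^u\phi(x),\qquad\|\psi\|_*:=\sup_x\frac{|\psi(x)|}{1+|x|^3}.$$
The functions $(r,x)\mapsto\cG^u_r\phi(x)$, $u\in\U$, are equicontinuous on compact sets and bounded by $C(1+|x|^2)$. So $\Lambda$ is continuous and can be approximated in $\|\cdot\|_*$ by functions in $C_c^\infty$.

\begin{mylem}\label{l:hor}
Let (H3) hold, $\varepsilon>0$, and let $\psi\in C_c^\infty$ satisfy $\|\Lambda-\psi\|_*\le\varepsilon$. For all sufficiently small $|\delta|$ and all $0\le\tau\le T\wedge(T+\delta)$,
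$$\big\|S_{\tau,T}\phi-S_{\tau,T+\delta}(\phi-\delta\psi)\big\|_*\le C\varepsilon|\delta|,$$
where $C$ does not depend on $\psi$.
\end{mylem}

\begin{proof}
Let $[r_0,r_1]$ be the interval with endpoints $T$ and $T+\delta$, and put $\psi_\delta=\phi-\delta^+\psi$. We first show that
\begin{equation}\label{gen}
\big\|S_{r_0,r_1}\psi_\delta-\psi_\delta-|\delta|\Lambda\big\|_*=o(\delta).
\end{equation}
Take any control $v$ on $[r_0,r_1]$, with state $X^v$ started at $y$, and let $\check Y=Y^{r_0,y;v}[r_1,\psi_\delta]-\psi_\delta(X^v)$. By It\^o's formula, $\check Y$ solves a BSDE with terminal value zero. Its driver differs from $\cG_r^{v_r}\psi_\delta(X^v_r)$ by at most $C\Upsilon_r$, where $\Upsilon_r$ is the sum of the norms of $\check Y_r$ and of its two martingale integrands. Lemma \ref{l:est} gives $\E\int\Upsilon_r^2dr\le C_\psi\delta^2(1+|y|^4)$. Also $|\cG_r^u\psi_\delta-\cG_r^u\phi|(x)\le C_\psi|\delta|(1+|x|^2)$. Therefore
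$$\Big|\check Y_{r_0}-\E\int_{r_0}^{r_1}\cG^{v_r}_r\phi(X^v_r)dr\Big|\le C_\psi|\delta|^{3/2}(1+|y|^2).$$
The quantity $\E\sup_u|\cG^u_r\phi(X^v_r)-\cG^u_T\phi(y)|$ is at most $C(1+|y|^2)$. By equicontinuity and Lemma \ref{l:est}(i), it tends to zero with $\delta$, locally uniformly in $y$ and uniformly in $r$ and $v$. Hence it is $o(1)(1+|y|^3)$. Taking the supremum over $v$ proves \eqref{gen}.

For $\delta>0$, \eqref{gen} gives $\|S_{T,T+\delta}(\phi-\delta\psi)-\phi\|_*\le\varepsilon\delta+o(\delta)$. For $\delta<0$ it gives $\|S_{T+\delta,T}\phi-(\phi-\delta\psi)\|_*\le\varepsilon|\delta|+o(\delta)$. By Lemma \ref{l:est}, $\|S_{\tau,r_0}\psi_1-S_{\tau,r_0}\psi_2\|_*\le C\|\psi_1-\psi_2\|_*$. The claim now follows from Lemma \ref{l:dpp}(i).
\end{proof}

\subsection{Main results}

\begin{mythm}\label{t:right}
Let (H1), (H2) hold, $\nu\in\mathcal M$, and let $u$ be optimal for Problem (P$_\nu$). For a.e. $s\in[t,T]$, almost surely,
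$$[\HH_s,\infty)\subseteq\mathcal D^{1,+}_{t+}V(s,X_s),\qquad\mathcal D^{1,-}_{t+}V(s,X_s)\subseteq(-\infty,\HH_s].$$
\end{mythm}

\begin{proof}
By \eqref{back} and Lemma \ref{l:blow}, there is a constant $K=K(s,\omega)$ such that
$$\delta^{-1}\big[V(s+\delta,X_s)-V(s,X_s)\big]-\HH_s\le KG_\delta^2+o_P(1).$$
The left side is deterministic under $\PP^{s,\omega}$. By \eqref{star}, the upper right derivative of $V(\cdot,X_s)$ at $s$ is at most $\HH_s$. This implies both inclusions.
\end{proof}

Under (H3), let $\dot m_r$ denote $(\dot b,\dot\sigma,\dot f,\dot g)$ evaluated along the optimal trajectory. We introduce an adjoint equation for the time variable:
\begin{equation}\label{rho}
\left\{\begin{aligned}
-d\rho_s&=\Big\{\bar g_y\rho_s+\bar g_z\varsigma_s+\int_\cE\gamma_s\tilde\varsigma_s\,d\nu-\cK_s[\dot m_s]\Big\}ds-\varsigma_sdW_s-\int_\cE\tilde\varsigma_s(e)\tilde N(de,ds),\\
\rho_T&=\Lambda(X_T).
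\end{aligned}\right.
\end{equation}
This linear BSDE has a unique square integrable solution $(\rho,\varsigma,\tilde\varsigma)$. It\^o's formula for $h\rho$ gives
\begin{equation}\label{rep}
\rho_s=\E_s^\Q\Big[\Gamma_{s,T}\Lambda(X_T)-\int_s^T\Gamma_{s,r}\cK_r[\dot m_r]dr\Big].
\end{equation}

\begin{mythm}\label{t:time}
Let (H1)--(H3) hold, $\nu\in\mathcal M$, and let $u$ be optimal for Problem (P$_\nu$). Then, almost surely,
\begin{gather}
(\rho_s,-p_s)\in\mathcal D^{1,+}_{t,x}V(s,X_s)\quad\text{for all }s\in[t,T],\label{two}\\
\rho_s=\HH_s\quad\text{for a.e. }s\in[t,T].\label{id}
\end{gather}
\end{mythm}

\begin{proof}
Step 1. Translation in time. Fix $\varepsilon$ and $\psi$ as in Lemma \ref{l:hor}. Let $s\in[t,T]$, $z\in\R^n$ and $\tau=s+\delta\in[0,T]$, with $|\delta|$ small. Let $(X',Y',Z',\tilde Z')$ solve \eqref{sys} on $[s,T]$ from $z$ with the control $u$, with all coefficients evaluated at time $r+\delta$ instead of $r$, and with terminal function $\phi-\delta\psi$. The noise is stationary, so the operator $S_{s,T}$ of the shifted coefficients is $S_{\tau,T+\delta}$. Lemmas \ref{l:dpp}(i) and \ref{l:hor} give
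\begin{equation}\label{shift}
V(\tau,z)\le-Y'_s+C\varepsilon|\delta|(1+|z|^3).
\end{equation}

Step 2. Duality. Lemma \ref{l:dual} applies with $\xi=-\delta\psi(X'_T)$, with $m^b_r=b(r+\delta,X'_{r-},u_r)-b(r,X'_{r-},u_r)$, and with the analogous $m^\sigma,m^f,m^g$. By (H3), $D\le|z-X_s|^2+C_\psi\delta^2$ and
$$|m_r-\delta\dot m_r|\le C|\delta|\big(|\delta|+|\hat\Theta_r|+\one_{\{r>T-|\delta|\}}\big)\quad\text{for a.e. }r.$$
Using \eqref{bmo} and \eqref{stab}, we get
\begin{gather*}
\E_s^\Q\int_s^T\big|\cK_r[m_r-\delta\dot m_r]\big|dr\le C|\delta|\big(D^{1/2}+|\delta|^{1/2}\big),\\
\E_s^\Q\big|\xi+\delta\Lambda(X_T)\big|\le C_\psi|\delta|D^{1/2}+C\varepsilon|\delta|(1+|X_s|^3).
\end{gather*}
Note that $C_\psi|\delta|D^{1/2}\le D+C_\psi^2\delta^2$. Combine these bounds with \eqref{dual}, \eqref{rep} and \eqref{shift}. We find a deterministic $\delta_\varepsilon>0$ such that, for $|\tau-s|<\delta_\varepsilon$,
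\begin{equation}\label{glob}
\begin{aligned}
V(\tau,z)-V(s,X_s)\le{}&\rho_s(\tau-s)-\langle p_s,z-X_s\rangle+C|z-X_s|^2\\
&+C\varepsilon|\tau-s|\big(1+|z|^3+|X_s|^3\big),
\end{aligned}
\end{equation}
with $C$ independent of $\varepsilon$. By continuity of $V$ and right continuity of $X,p,\rho$, this holds outside one null set for all such $s,\tau,z$ and all rational $\varepsilon>0$. This proves \eqref{two}.

Step 3. Identification of $\rho$. Apply \eqref{glob} at time $s$ with $(\tau,z)=(s+\delta,X_{s+\delta})$, and at time $s+\delta$ with $(\tau,z)=(s,X_s)$. Pathwise, as $\delta\downarrow0$,
$$R_\delta+\rho_s\delta\ge-C|\Delta X|^2-o(\delta),\qquad R_\delta+\rho_{s+\delta}\delta\le\langle\Delta p,\Delta X\rangle+C|\Delta X|^2+o(\delta).$$
Since $\rho_{s+\delta}\to\rho_s$, Lemma \ref{l:blow} gives $|\rho_s-\HH_s|\le KG_\delta^2+o_P(1)$ for a.e. $(s,\omega)$. Now \eqref{id} follows from \eqref{star}.
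\end{proof}

\begin{Remark}
Under (H3), the bound in Theorem \ref{t:right} is attained at a.e. time at which $V(\cdot,X_s)$ is differentiable. If in addition the coefficients do not depend on time, then $h_s\HH_s=\E_s[h_T\Lambda(X_T)]$ a.e. This is the counterpart of the constancy of the Hamiltonian in deterministic control. For diffusions with a smooth value function, martingale conservation laws are known from stochastic Noether theorems, see \cite{DMTU} and the references there.
\end{Remark}

\section{Some examples}

In all examples $n=1$ and $(t,x)=(0,0)$. Data that are not mentioned are zero.

\medskip\noindent{\bf Example 5.1.} {\it Formula \eqref{old} fails.} Let $\cE$ be one point of mass one, $\ell=1$, $b=f=2\pi$ and $\phi(x)=x-\sin x$. These data satisfy our assumptions and those of \cite{WS}, and every control is optimal. We have $X_s=2\pi N_s$, so $\phi_x(X_T)=\phi_{xx}(X_T)=0$. Hence all first- and second-order adjoint processes vanish, and so does the function $\mathcal H$ of \cite{WS} along the trajectory, with or without its $\tilde Q$ term. However,
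$$V(s,y)=-\phi(y)-2\pi(T-s),\qquad\mathcal D^{1,+}_{t+}V(s,X_s)=[2\pi,\infty)\not\ni0 .$$
This contradicts Theorem 4.2 of \cite{WS}. Our formulas give $k=\HH=\rho=2\pi$ and $\Pi=2\pi T$. A direct computation gives $V^{(1+a)\nu}(0,0)=-2\pi T-\sin(2\pi aT)$, in agreement with \eqref{main}.

\medskip\noindent{\bf Example 5.2.} {\it The weight in Theorem \ref{t:int} is optimal.} Let $T=1$, $\U=\{-1,1\}$, $g=ux$, $f=e$, $\ell=|e|$ on $\cE=\{0<|e|\le1\}$, and
$$\nu=\sum_{j\ge1}j^{-2}\big(\delta_{2^{-j}}+\delta_{-2^{-j}}\big).$$
The control $u_s=\operatorname{sgn}X_{s-}$, with $\operatorname{sgn}0=1$, is optimal, and $V^\nu(0,0)=-\E\int_0^1|X_r|dr$. Put $\eta=2^{-j}$. The terms with $p$ cancel in the following sum, so Lemma \ref{l:jump} and $\PP(X_r=0)\ge c_0:=\exp(-\nu(\cE))$ give
$$\Pi(\eta)+\Pi(-\eta)=\int_0^1\!\!\int_s^1\E\big[|X_r+\eta|+|X_r-\eta|-2|X_r|\big]dr\,ds\ge c_0\eta .$$
Take $a_j=Mj^2\one_{\{\pm\eta\}}$. This adds to $X_r$ an independent centered variable with variance at most $2M\eta^2$. For a large fixed $M$, therefore,
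$$V^{(1+a_j)\nu}(0,0)-V^\nu(0,0)+\int a_j\Pi\,d\nu\ge(c_0M-\sqrt{2M})\eta\ge\eta .$$
On the other hand, $\|a_j\ell^\theta\|=\sqrt2Mj\eta^\theta=o(\eta)$ for every $\theta>1$, and $\int|a_j|\ell^2d\nu=2M\eta^2$. So the remainder in \eqref{main} can be replaced neither by $O(\|a\ell^\theta\|)$ nor by $O(\int|a|\ell^2d\nu)$.

\medskip\noindent{\bf Example 5.3.} {\it The index of stability.} Let $\cE=\{0<|e|\le1\}$, $\ell=|e|$ and $\nu_\alpha(de)=|e|^{-1-\alpha}de$ for $0<\alpha<2$. The corresponding Poisson laws are pairwise singular. For any data satisfying (H1) and (H2), Theorem \ref{t:fam} applies with $\kappa=-\log|e|$. Outside a countable set of $\alpha$, every optimal control satisfies
$$\frac{\partial}{\partial\alpha}V^{\nu_\alpha}(0,0)=\int_\cE\Pi(e)\log|e|\,\frac{de}{|e|^{1+\alpha}} .$$

The exceptional set can be nonempty. Take $f=w=e$, $\phi(x)=x$, $\U=\{-\frac12,\frac12\}$ and $g=u(\zeta-2)$. Since $\int e^2d\nu_\alpha=2/(2-\alpha)$, comparison with the generator $\frac12|\zeta-2|$ gives $V^{\nu_\alpha}(0,0)=-T|\alpha-1|/(2-\alpha)$. At $\alpha=1$ both constant controls are optimal. They give $\Pi(e)=\pm Te^2/2$ and attain the two bounds $\mp T$ in \eqref{deriv}.

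Optimality is needed even for the integrability of $\Pi$. Take instead $\nu=\nu_1$, $\U=[-1,1]$ and $g=u$, with all other data zero. Let $L_s=\int_0^s\int e\,\tilde N(de,dr)$ and $u_s=\sin L_{s-}$. Then $Y_s=\sin L_s\int_0^{T-s}\E\cos L_r\,dr$. So $\Pi(e)$ is a positive multiple of $\sin e$, which is not $\nu_1$-integrable.

\section{Concluding remarks}

Along an optimal trajectory, the process $k=\tilde Z-\langle p,\bar f\rangle$ gives both the price of jump intensity, together with the direct effect $\gamma\tilde Z$ through the generator, and the jump part of the price of time. No second-order adjoint process enters either formula. The two-sided bound \eqref{sand}, which comes from optimality, is what makes both formulas meaningful for infinite intensities.

Several questions remain. At a kink of $\nu\mapsto V^\nu$, we have not shown that the prices of optimal controls generate the whole superdifferential. We have also not treated perturbations that charge $\nu$-null sets of marks, the degenerate case $\inf(1+g_\zeta w)=0$, or fully coupled forward-backward systems.

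\end{document}
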